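# The Additive Approximability of Broadcasting in Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A message must be spread through a cluster of $n$ processors, in which processor $p_i$ needs time $t_i$ for each transmission. The message starts at a fastest processor, whose transmission time is the unit of time. Minimizing the broadcast time is known to have a polynomial time approximation scheme. We ask how many time units an efficient algorithm must lose. We give a polynomial time algorithm with additive error $O(n^{1/4}\log^{3/2}n)$, and we prove that the exponent $1/4$ cannot be lowered unless $P=NP$. For clusters with $k$ distinct transmission times, the best exponent of $k$ is $1/2$ in the same sense, ignoring factors polylogarithmic in $n$.

## 1 Introduction

A cluster of workstations usually contains machines of many different speeds, and its communication primitives have to take this into account. Banikazemi, Moorthy and Panda [1] introduced a model of broadcast in which any two processors can communicate and the duration of a transmission is determined by its sender. We follow the convention of [9] that the source is a fastest processor and has transmission time $1$. The optimal broadcast time $OPT$ then lies between $\log_2 n$ and $n-1$.

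The Fastest Node First heuristic (FNF) of [1] informs the processors in order of speed. Liu [12] proved it optimal in special cases, such as clusters with two speeds. With $k$ speeds, dynamic programming finds an optimal tree in time $n^{O(k)}$ [11]. Khuller and Kim [8] proved that the general problem is NP-hard, and that the approximation ratio of FNF is between $25/22$ and $1.5$. They also bounded its additive error by the median transmission time. Khuller, Kim and Woeginger [9], whose work is the closest to ours, obtained error $\epsilon\cdot OPT$ for every fixed $\epsilon>0$.

All of these polynomial time guarantees for general clusters allow an error linear in $n$. How small can the additive error be? Bin packing suggests an answer: it can be solved with additive error $O(\log OPT)$ [7], although constant error has recently been shown to be NP-hard [14, 4]. One might expect a logarithmic error for broadcasting too.

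In this paper we show that the answer is a fourth root. We find, in deterministic polynomial time, a tree with broadcast time

$$OPT+O\Big(\min\big\{\,n^{1/4}\log^{3/2}n,\ \ \sqrt{k}\,\log OPT,\ \ OPT^{1/3}\log OPT\,\big\}\Big),$$

where $k$ is the number of distinct transmission times. By the third bound, the approximation ratio of this single algorithm tends to $1$ as $n$ grows. We also prove that additive error $n^{1/4-\epsilon}$ or $k^{1/2-\epsilon}$ is NP-hard to achieve, for every fixed $\epsilon>0$. Thus the first two exponents are optimal. The best exponent of $OPT$ lies between $1/4$ and $1/3$, and we do not determine it.

The fourth root has a short explanation. Only $O(\sqrt n)$ processors have time to send $\sqrt n$ messages, and rounding their start times at random costs about $n^{1/4}$. The transmissions of the remaining processors behave like $\sqrt n$ permutations, whose discrepancy is also about $n^{1/4}$.

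For the second step we use the block argument of Spencer, Srinivasan and Tetali [16] together with constructive partial coloring [13, 10]. Discrepancy was used to round bin packing programs in [5, 7]. Our lower bound is in the spirit of the square root hardness of discrepancy [3]. That result is for arbitrary set systems, whereas we have only arithmetic progressions of sending times to work with. We use Chinese remaindering, which is common in periodic scheduling (see [2]), and Fourier analysis, which Roth [15] used for the discrepancy of progressions.

## 2 Problem Definition

The input consists of rational transmission times $1=t_1\le\dots\le t_n$, where $n\ge3$. A *broadcast tree* is an ordered spanning tree on $p_1,\dots,p_n$ with root $p_1$. The root has completion time $0$. If $p_i$ has completion time $c_i$, then its $j$th child has completion time $c_i+jt_i$. The *broadcast time* is the largest completion time, and $OPT$ is its minimum over all trees.

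It will be convenient to choose the times first and the tree afterwards. We write $[\,\cdot\,]$ for the indicator of a condition.

**Definition 1.** *A* plan *with horizon $T$ gives each $p_i$, $i\ge2$, a time $c_i\in[0,T]$. The* events *of $p_i$ are its* start *$c_i$ and its* sending points *$c_i+jt_i$, $j\ge1$. Let*

$$g_{t,c}(\tau)=|\{j\ge1: c+jt\le\tau\}|-[c\le\tau].$$

*The* surplus *of the plan at time $\tau$ is $u(\tau)=\tau+\sum_{i\ge2}g_{t_i,c_i}(\tau)$.*

**Lemma 1.** *The completion times of a tree with broadcast time at most $T$ form a plan with nonnegative surplus. Conversely, if $\Delta\ge0$ and a plan has surplus at least $-\Delta$ on $[0,T]$, then we can efficiently construct a tree with broadcast time at most $T+\Delta$.*

*Proof.* In a tree, the processors informed by time $\tau$ use distinct sending points up to $\tau$, and $p_1$ has at most $\tau$ of these. This proves the first claim.

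For the converse, delay all starts by $\Delta$, and let $p_1$ have sending points $1,2,\dots$. By time $\tau+\Delta$, the sending points outnumber the starts by $\lfloor u(\tau)+\Delta\rfloor\ge0$. So the $j$th earliest sending point is no later than the $j$th earliest start, and we match them. Each processor is matched to $p_1$ or to a processor that starts strictly earlier, which gives a tree. By induction, every processor completes no later than its delayed start. ∎

We need the partial coloring theorem of Lovett and Meka, in the deterministic form due to Levy, Ramadas and Rothvoss.

**Theorem 1.** [13, 10] *Let $v_1,\dots,v_K\in\mathbb R^P$ and $z^0\in[-1,1]^P$, and let $\lambda_j\ge0$ satisfy $\sum_j\exp(-\lambda_j^2/16)\le P/32$. In polynomial time one can find $z\in[-1,1]^P$ with at least $P/2$ coordinates equal to $\pm1$, such that $\langle v_j,z-z^0\rangle\le O(\lambda_j)\|v_j\|_2$ for all $j$.*

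## 3 Approximation Algorithm

By trying all integers up to $n$ and keeping the best tree, we may assume that we know $T=\lceil OPT\rceil+1$. Round each transmission time up to a multiple of $1/T$. The optimum becomes at most $(1+1/T)OPT\le T$. We call the rounded time of a processor its *type*. Processors with time greater than $T$ have no sending points in $[0,T]$, and we give all of them the type $T+1$.

Let $G=\{0,1/T,2/T,\dots,T\}$, and let $n_t$ be the number of processors of type $t$ other than $p_1$. By Lemma 1, the following linear program is feasible:

$$x_{t,c}\ge0,\qquad \sum_{c\in G}x_{t,c}=n_t\quad\text{for all types }t, \tag{1}$$

$$u_x(\tau):=\tau+\sum_{t,c}x_{t,c}\,g_{t,c}(\tau)\ge0\quad\text{for all }\tau\in G. \tag{2}$$

An integral solution of (1) is a plan, and its minimum surplus on $[0,T]$ is attained in $G$. Our task is therefore to round $x$ without decreasing $u_x$ by much. We view $x_{t,c}$ as a mass of type $t$ placed at time $c$. A type is *fractional* if one of its variables is not an integer.

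**Rounding a few types:** A random change in a start time can lose many sending points. We pay for this in advance, by starting a few late processors at time zero.

**Lemma 2.** *If $x$ satisfies (1) and has $\varphi$ fractional types, then in polynomial time we can find an integral solution $\hat x$ of (1) with $u_{\hat x}\ge u_x-O(\sqrt\varphi\log T)$ on $G$.*

*Proof.* Divide the fractional types into $O(\log T)$ classes $[L,2L)$, where $L$ is a power of two. Consider a class with $\varphi_L\ge1$ types, and let $B=\lceil\sqrt{8\varphi_L\ln(2|G|)}\,\rceil$. We round this class with a loss of at most $5B/2$. The lemma then follows from the Cauchy–Schwarz inequality.

Move the latest $B$ units of mass in the class to time $0$, preserving their types. Note that

$$g_{t,0}(\tau)-g_{t,c}(\tau)\ge\lfloor\min(\tau,c)/t\rfloor-1 .$$

If the class has mass at most $B$, we move all of it. The class is then integral and we have lost at most $B$. Otherwise, there is a time $\sigma$ such that the moved mass came from times at least $\sigma$, and all mass now lies at times at most $\sigma$. Fix $\tau\in G$ and put $h=\min(\tau,\sigma)/L$. The move has added at least $B(h/2-2)$ to $u_x(\tau)$.

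Let $X_t(y)$ be the mass of type $t$ now at times at most $y$. This type contributes

$$\sum_{j\ge1}X_t(\tau-jt)-X_t(\tau) \tag{3}$$

to the surplus. Replace $X_t$ by $\lfloor X_t+U_t\rfloor$, where the $U_t$ are independent and uniform in $[0,1)$. This makes the class integral and preserves (1).

Each term of (3) keeps its expectation and changes by less than $1$. Only the terms with argument in $[0,\min(\tau,\sigma)]$ can change, and there are at most $h+1$ of them. By Hoeffding's inequality, the class loses more than $B(h+1)/2$ at $\tau$ with probability at most

$$\exp(-B^2/(8\varphi_L))\le 1/(2|G|).$$

Thus, with probability at least $1/2$, the net loss is at most $5B/2$ at every $\tau\in G$. Each $U_t$ has at most $|G|+1$ distinguishable outcomes. Hence the method of conditional expectations, applied to the exponential moments in Hoeffding's bound, finds a good choice deterministically. ∎

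**Rounding the slow types:** Let $J=\lceil\sqrt n\,\rceil$. Call a type *slow* if it exceeds $T/J$, and *fast* otherwise. This is the division used in [9], with a threshold that now depends on $n$.

**Lemma 3.** *In polynomial time we can modify a solution $x$ of (1) so that (1) still holds, fewer than $400J$ slow types are fractional, and $u_x$ changes by $O(\sqrt J\log^{3/2}T)$ on $G$.*

*Proof.* We repeat the following step while at least $400J$ slow types are fractional.

A fractional type has at least two non-integral variables. Within each slow type, form as many disjoint pairs of such variables as possible. The number $P$ of pairs is at least $400J$, and at least a third of the number of non-integral slow variables.

For each pair, consider the transfers of mass that keep both variables between their floors and ceilings. These transfers form an interval of length at most $1$, and at either endpoint one of the variables is integral. Parametrize each interval affinely by $[-1,1]$, and let $z^0\in[-1,1]^P$ represent the current solution. Moving to $z$ changes $u_x(\tau)$ by $\langle v(\tau),z-z^0\rangle$. Here the coordinate of $v(\tau)$ for a pair $x_{t,c},x_{t,c'}$ is $g_{t,c}(\tau)-g_{t,c'}(\tau)$, multiplied by a factor in $(0,1/2]$ that does not depend on $\tau$.

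Each of the $2P$ variables has at most $J$ events in $[0,T]$. Sort all these events and mark the time of every $(1000J)$th one. Also mark the multiples of $T/J$ in $[0,T]$. For $\tau\in G$, let $\tau^-$ be the last marked time not exceeding $\tau$. The interval $(\tau^-,\tau]$ contains fewer than $1000J$ events, and at most one from each variable. Therefore

$$\|v(\tau)-v(\tau^-)\|_2=O(\sqrt J).$$

Apply Theorem 1 to the vectors $\pm v(\tau)$ for marked $\tau$, with $\lambda=0$, and to the vectors $\pm(v(\tau)-v(\tau^-))$ for $\tau\in G$, with $\lambda=4\sqrt{\ln(2|G|)}$. Its hypothesis holds because

$$2(P/500+J+1)+1\le P/32 .$$

The surplus changes by $O(\sqrt{J\log T})$ on $G$, and at least a sixth of the non-integral slow variables become integral. There are $T^{O(1)}$ variables, so $O(\log T)$ steps suffice. ∎

**Theorem 2.** *There is a deterministic polynomial time algorithm that, for $n$ processors with $k$ distinct transmission times, finds a tree with broadcast time*

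$$OPT+O\big(\min\{n^{1/4}\log^{3/2}n,\ \sqrt k\log OPT,\ OPT^{1/3}\log OPT\}\big).$$

*Proof.* We obtain each bound separately and output the best tree. For the second bound, solve (1)–(2) and apply Lemmas 2 and 1.

For the first bound we may assume that $n$ is large. We claim that fewer than $4J$ processors other than $p_1$ are fast. Otherwise we could inform $4J$ of them by doubling, in $O(\log J)$ rounds of length $T/J$. Since $n\le J^2$, another $\lceil J/4\rceil$ rounds would inform everyone. This gives $OPT\le T/3$, contradicting the choice of $T$. So after Lemma 3 fewer than $404J$ types are fractional, and Lemmas 2 and 1 give the bound.

For the third bound, take a rational $\epsilon=\Theta(T^{-2/3}\log T)$ and round the transmission times up to powers of $1+\epsilon$. This increases the optimum by at most $\epsilon T$. The linear program for the new instance has $O(\epsilon^{-1}\log T)=O(T^{2/3})$ types. By Lemmas 2 and 1, the total error is $O(T^{1/3}\log T)$. ∎

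## 4 Hardness of Approximation

We reduce from three-dimensional matching, which is NP-complete [6]. The input is a set $\mathcal E\subseteq V^3$ of $s$ triples. A set $A\subseteq\mathcal E$ is *exact in coordinate $r$* if each $v\in V$ equals $e_r$ for exactly one $e\in A$. A *perfect matching* is exact in all three coordinates.

We may assume that every $v$ occurs in every coordinate. We can then take $V\subseteq\{0,\dots,s-1\}$, and fix a set $A_r$ that is exact in coordinate $r$, for $r=1,2,3$. Let $d\ge3$ be a constant integer. In this section hidden constants may depend on $d$, and $s$ is sufficiently large in terms of $d$.

The reduction encodes about $s^d$ copies of the instance in the start times of fast processors. Slow processors test the surplus at selected times. If there is no perfect matching, every copy makes an error. These errors have different frequencies, so they cannot cancel.

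**The fast processors:** Choose a prime $M\in[s^d,2s^d]$ and set

$$R=s^2,\qquad L=24sM,\qquad W=s^7M+1,\qquad H=LW.$$

The numbers $q_1=2s-1$, $q_2=2s+1$, $q_3=2s+3$ are odd and pairwise coprime. For each triple $e$, choose an integer $0\le z_e<q_1q_2q_3$ with $z_e\equiv e_r\pmod{q_r}$ for all $r$. Put $N_r=RMq_r$.

The set $F$ of *fast* processors consists of the pairs $i=(a,e)$ with $1\le a\le M-1$ and $e\in\mathcal E$. Their transmission times are

$$t_i=H/w_i,\qquad\text{where } w_i=W+R(a+Mz_e).$$

Since $w_i-W=O(s^5M)$, we have

$$0\le L-t_i\le L/s,\qquad |t_{a,e}-t_{a+1,e}|\le LR/W\le24/s^4. \tag{4}$$

We also have

$$w_i\equiv1\pmod R,\qquad w_{a,e}\equiv W+R(a+Me_r)\pmod{N_r}. \tag{5}$$

A processor that starts at time $\theta_it_i$ is said to have *phase* $\theta_i$. For $\theta\in[0,1)^F$, let

$$u_\theta(\tau)=\tau+\sum_{i\in F}g_{t_i,\theta_it_i}(\tau).$$

We encode a set $A\subseteq\mathcal E$ by the phases

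$$\theta^A_{a,e}=\frac{\lceil a/2\rceil}{4M}+\frac{(a+[e\in A])\bmod2}{2}\ \in\ (0,5/8),$$

and write $u_A$ for $u_{\theta^A}$. An event of processor $i$ is *early* if it occurs by time $(d+2)t_i$. By (4), all starts and all events up to time $(d+1)L+1$ are early.

**Lemma 4.** *For all $A,A'\subseteq\mathcal E$ the following hold.*

*(i) Under $\theta^A$, an interval of length $\ell$ contains at most $\ell+s$ early events.*

*(ii) $u_A(\tau)\ge u_A(\tau')-s$ whenever $0\le\tau'\le\tau$.*

*(iii) $|u_A(\tau)-u_{A'}(\tau)|\le2s$ for $0\le\tau\le(d+1)L$.*

*Proof.* Fix $e$. For $1\le\beta\le(M-1)/2$, the processors $(2\beta-1,e)$ and $(2\beta,e)$ have phases $\beta/(4M)$ and $\beta/(4M)+1/2$, in some order. Their events are thus indexed by the numbers $\lambda=\beta/(4M)+j/2$ for $j\ge0$. Event $\lambda$ occurs at time $\lambda t$, where $t$ is the transmission time of one of the two processors. It is a start exactly when $j\le1$.

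Consider two consecutive indices $\lambda\le d+2$ for this $e$. Either they differ by $1/(4M)$ and their values of $a$ differ by at most $3$, or they differ by at least $3/8$. By (4), their times differ by at least $6(s-1)-72(d+2)/s^4$ in the first case, and by at least $3L/8-(d+3)L/s$ in the second. Both quantities exceed $s$. So each $e$ contributes at most $\ell/s+1$ early events to an interval of length $\ell$, which proves (i).

Only starts decrease $u_A$, so (ii) follows from (i). Replacing $A$ by $A'$ moves each early event by at most $24(d+2)/s^4\le1$. By (i), at most $s+2$ events cross $\tau$, which proves (iii). ∎

**The slow processors:** A *checkpoint* is a pair $(\tau,y)$ consisting of a time and a required surplus. We use two kinds:

- *early* checkpoints $(\tau,u_\emptyset(\tau))$, for all integers $0\le\tau\le(d+1)L$;
- *late* checkpoints $(\tau_{r,b},u_{A_r}(\tau_{r,b}))$, where $\tau_{r,b}=H(1+b/N_r)$, for $r=1,2,3$ and $b=0,\dots,N_r-1$.

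All checkpoints precede time $2H$. Let $D(\tau)$ be the maximum of $\lfloor y\rfloor$ over the checkpoints with time at most $\tau$. Then $D$ is nondecreasing and $D(0)=0$.

Set $T=5H+2L/3$. For each unit by which $D$ jumps at a time $\tau$, add a *slow* processor with transmission time $T-\tau$. We call $\tau$ its *deadline*. Finally, add the source $p_1$ with $t_1=1$, and add $T+5\sum_{i\in F}w_i-|F|$ *idle* processors with transmission time $2T$. Thus

$$n-1=T+5\sum_{i\in F}w_i+D(T). \tag{6}$$

We have $D(T)\le2H+2\sum_iw_i$, and there are $O(s^3M)$ checkpoints. Hence

$$n=O(s^8M^2),\qquad k=O(s^3M), \tag{7}$$

and the construction takes polynomial time.

We will use the following formula at the late checkpoints. Fix $r$ and write $N=N_r$. For any $\theta\in[0,1)^F$,

$$u_\theta(\tau_{r,b})-u_{A_r}(\tau_{r,b})=\sum_{i\in F}f_i(w_ib),\qquad f_i(x)=\Big\lfloor\frac xN-\theta_i\Big\rfloor-\Big\lfloor\frac xN-\theta_i^{A_r}\Big\rfloor. \tag{8}$$

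Each $f_i$ has period $N$.

**Lemma 5.** *If there is a perfect matching $A$, then $OPT\le T+3s$.*

*Proof.* Fix $r$, and group the processors $(a,e)$ according to $(a,e_r)$. Within a group, the numbers $w_i$ are congruent modulo $N_r$ by (5). The phases $\theta^A$ and $\theta^{A_r}$ form the same multiset on the group, since both sets are exact in coordinate $r$. So (8) vanishes for $\theta=\theta^A$.

Together with Lemma 4(iii), this gives $u_A(\tau)\ge y-2s$ at every checkpoint. By Lemma 4(ii), $u_A\ge D-3s$ at all times.

Start the fast processors with phases $\theta^A$, the slow processors at their deadlines, and the idle processors at $T$. Before $T$, the surplus of this plan is $u_A-D\ge-3s$. By time $T$, fast processor $i$ has $5w_i$ sending points and each slow processor has one. So the surplus at $T$ is zero by (6). Now apply Lemma 1. ∎

**From a tree to phases:** In the next three lemmas, suppose that some tree has broadcast time at most $T+\Delta$, where $s\le\Delta\le\sqrt M$.

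**Lemma 6.** *There are times $c_i\in[0,2L/3]$, $i\in F$, whose phases $\theta_i=c_i/t_i$ satisfy $u_\theta(\tau)\ge y-5\Delta$ at every checkpoint $(\tau,y)$.*

*Proof.* For each processor, let $c_i$ be its completion time minus $\Delta$. Call a fast processor *tardy* if $c_i>2L/3$, and a slow processor tardy if $c_i$ exceeds its deadline.

The source has at most $T+\Delta$ children. A fast processor has at most $5w_i+\lfloor(2L/3-c_i)/t_i\rfloor$ children. This is at most $5w_i$, and at most $5w_i-1$ if the processor is tardy. A slow processor has at most one child, and none if it is tardy. An idle processor has none. Comparing with (6), we see that at most $\Delta$ processors are tardy.

Consider a checkpoint $(\tau,y)$. By time $\tau+\Delta<3H$, at least $D(\tau)-\Delta$ slow processors have the message. Only the source and the fast processors can have delivered it to anyone by then. Therefore

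$$\tau+\sum_{i\in F}g_{t_i,c_i}(\tau)\ge D(\tau)-2\Delta\ge y-1-2\Delta.$$

At most $\Delta$ fast processors have $c_i<0$, since only the source delivers messages before time $\Delta$. Reset $c_i$ to $0$ for these processors and for the tardy fast ones. Each of these at most $2\Delta$ changes decreases the left side by at most $1$. ∎

Fix these $c_i$ and $\theta_i$. Starting faster processors earlier, as FNF does, raises the average surplus, and a large gain of this kind could hide the errors that we want to detect. The early checkpoints prevent this.

**Lemma 7.** *For every $A\subseteq\mathcal E$, we have $\big|\sum_{i\in F}(\theta_i-\theta_i^A)\big|=O(\Delta)$.*

*Proof.* Put $c_i^*=\theta_i^At_i$ and $\delta_i=L-t_i$. For $0\le j\le d$, define

$$C_j(x)=|\{i:c_i-j\delta_i\le x\}|,\qquad C_j^*(x)=|\{i:c_i^*-j\delta_i\le x\}|.$$

Event number $j$ of processor $i$ occurs at time $jL+(c_i-j\delta_i)$. For $j\le d+1$, both $c_i-j\delta_i$ and $c_i^*-j\delta_i$ lie in $I=[-L/6,2L/3]$. The windows $jL+I$ are disjoint. Hence, for $x\in I$,

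$$(u_\theta-u_A)(jL+x)=\begin{cases}C_j(x)-C_j^*(x)&\text{if }1\le j\le d,\\ C_0^*(x)-C_0(x)&\text{if }j=0\text{ and }x\ge0.\end{cases}$$

Both $C_0$ and $C_0^*$ vanish for $x<0$.

At integers $x$, the left side is at least $-7\Delta$ by Lemmas 6 and 4(iii). The functions $C_j$ are monotone, and $C_j^*$ grows by at most $s+1\le2\Delta$ on a unit interval by Lemma 4(i). So throughout $I$,

$$C_0-C_0^*\le9\Delta,\qquad C_j-C_j^*\ge-9\Delta\quad(1\le j\le d). \tag{9}$$

The integral $\int_I(C_j-C_j^*)$ equals $\sum_i(c_i^*-c_i)$ for every $j$. By the cases $j=0$ and $j=1$ of (9), its absolute value is $O(\Delta L)$. Using (9) again, we get $\int_I|C_j-C_j^*|=O(\Delta L)$ for all $0\le j\le d$. Integration by parts now gives

$$\Big|\sum_i\big((c_i-j\delta_i)^{\ell+1}-(c_i^*-j\delta_i)^{\ell+1}\big)\Big|=O(\Delta L^{\ell+1})\qquad(0\le j,\ell\le d).$$

We combine these estimates using the finite difference identity

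$$\sum_{j=0}^{\ell}(-1)^j\binom\ell j(c-j\delta)^{\ell+1}=(\ell+1)!\,\delta^\ell\,(c-\ell\delta/2).$$

The result is $\big|\sum_i(c_i-c_i^*)\,\delta_i^\ell/L^{\ell+1}\big|=O(\Delta)$ for $0\le\ell\le d$. Finally,

$$\sum_i(\theta_i-\theta_i^A)=\sum_i\frac{c_i-c_i^*}{L-\delta_i}=\sum_{\ell\ge0}\sum_i(c_i-c_i^*)\frac{\delta_i^\ell}{L^{\ell+1}}.$$

By (4), the terms with $\ell>d$ contribute $O(|F|/s^{d+1})=O(1)$. ∎

**Adding up the errors:** We now turn to the late checkpoints. Write $\omega(x)=\exp(2\pi\sqrt{-1}\,x)$.

**Lemma 8.** *If there is no perfect matching, then $\Delta=\Omega(\sqrt M)$.*

*Proof.* We first show that every copy makes an error. Define

$$\Gamma(r,h,a,v)=\sum_{e:\,e_r=v}\big(\omega(-h\theta_{a,e})-\omega(-h\theta^{A_r}_{a,e})\big).$$

We claim that for every $a$ there are $r$, $v$ and $h\in\{1,2\}$ with $|\Gamma(r,h,a,v)|>1$.

Suppose that this fails for some $a$. The phase $\alpha=\theta^\emptyset_{a,e}$ does not depend on $e$. Let $\xi_e=\cos2\pi(\alpha-\theta_{a,e})$. Fix $r$ and $v$, and let $\kappa$ be the number of triples with $e_r=v$. Multiplying $\Gamma$ by $\omega(h\alpha)$ and taking real parts, for $h=1$ and $h=2$, gives

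$$\Big|\sum_{e_r=v}\xi_e-(\kappa-2)\Big|\le1,\qquad\sum_{e_r=v}(1-\xi_e^2)\le\frac12 .$$

Round $\xi_e$ to $-1$ if it is negative, and to $1$ otherwise. Since $1-|\xi_e|\le1-\xi_e^2$, the rounded sum is within $3/2$ of $\kappa-2$. So exactly one of its terms is $-1$. This holds for all $r$ and $v$, and therefore $\{e:\xi_e<0\}$ is a perfect matching. This contradiction proves the claim.

Fix $r$ and $h_0\in\{1,2\}$ that work for at least $(M-1)/6$ values of $a$, and let $N=N_r$. By (8) and Lemma 6, the function $\Phi(b)=\sum_if_i(w_ib)$ on $\mathbb Z_N$ satisfies

$$\Phi+5\Delta\ge0. \tag{10}$$

Let $\|\cdot\|$ denote the root mean square on $\mathbb Z_N$, and let $\hat f_i(h)=\frac1N\sum_xf_i(x)\omega(-hx/N)$. Then

$$\Phi=\sum_{-N/2<h\le N/2}S_h,\qquad\text{where } S_h(b)=\sum_{i\in F}\hat f_i(h)\,\omega(hw_ib/N).$$

For $0\le x<N$ we have $f_i(x)=[x/N<\theta_i^{A_r}]-[x/N<\theta_i]$. Summing a geometric series gives $|\hat f_i(h)|\le1/|h|$ for $0<|h|\le N/2$. Comparing a Riemann sum with its integral gives

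$$\hat f_i(h)=\int_{\theta_i}^{\theta_i^{A_r}}\omega(-hy)\,dy+O(1/N)\qquad(h=0,1,2). \tag{11}$$

We need three estimates.

*The constant term.* By (11) and Lemma 7, $|S_0|=O(\Delta+|F|/N)=O(\Delta)$.

*The main term.* Since $Mq_r$ is odd, (5) shows that two frequencies $h_0w_{a,e}$ coincide modulo $N$ exactly when their pairs $(a,e_r)$ coincide. By (11), the coefficient of $S_{h_0}$ at the frequency of $(a,v)$ has absolute value $|\Gamma(r,h_0,a,v)|/(2\pi h_0)+O(s/N)$. By the claim and Parseval's identity, $\|S_{h_0}\|=\Omega(\sqrt M)$.

*The higher harmonics.* If $M\nmid h$, then for fixed $e$ the frequencies $hw_{a,e}$ are distinct modulo $N$, because $M$ is prime. Parseval's identity for each $e$ and the triangle inequality give $\|S_h\|\le s\sqrt M/|h|$. If $h$ is a nonzero multiple of $M$, we use the trivial bound $\|S_h\|\le sM/|h|$. Thus, for $j=0,1,2$,

$$\sum_{\substack{h\equiv j\ (\mathrm{mod}\ R)\\ h\ne j}}\|S_h\|=O\Big(\frac{s\sqrt M\log N}{R}+s\log N\Big)=o(\sqrt M). \tag{12}$$

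The last step uses $R=s^2$, $M\ge s^3$ and $\log N=O(\log s)$.

It remains to combine these estimates with the one-sided bound (10). For $j=0,1,2$, define

$$\Phi_j(b)=\frac1R\sum_{\ell=0}^{R-1}\big(\Phi(b+\ell N/R)+5\Delta\big)\,\omega(-j\ell/R).$$

By (10), $|\Phi_{h_0}(b)|\le\Phi_0(b)$ for every $b$. Since all $w_i\equiv1\pmod R$, we have $S_h(b+\ell N/R)=\omega(h\ell/R)S_h(b)$. It follows that

$$\Phi_j=5\Delta\,[j=0]+\sum_{h\equiv j\ (\mathrm{mod}\ R)}S_h .$$

Using (12) twice, we conclude that

$$\Omega(\sqrt M)=\|S_{h_0}\|\le\|\Phi_{h_0}\|+o(\sqrt M)\le\|\Phi_0\|+o(\sqrt M)\le O(\Delta)+o(\sqrt M).$$

Hence $\Delta=\Omega(\sqrt M)$. ∎

**Theorem 3.** *Let $\epsilon>0$ be fixed. Unless $P=NP$, no polynomial time algorithm always finds a tree with broadcast time at most*

$$OPT+\big(n^{1/4-\epsilon}+k^{1/2-\epsilon}\big)\log^{O(1)}n .$$

*In particular, additive error $O(OPT^{1/4-\epsilon})$ is NP-hard to achieve.*

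*Proof.* We may assume that $\epsilon<1/4$. Take $d=\lceil3/\epsilon\rceil$. If there is a perfect matching, then $OPT\le T+3s=T+o(\sqrt M)$ by Lemma 5. If there is none, then Lemma 8 gives $OPT>T+\gamma\sqrt M$ for a constant $\gamma>0$ that depends only on $d$.

By (7), both $n^{1/4-\epsilon}$ and $k^{1/2-\epsilon}$ are $O(s^2M^{1/2-\epsilon})=O(\sqrt M/s)$, and $\log n=O(\log s)$. The error of the algorithm would thus be $o(\sqrt M)$, which is enough to distinguish the two cases. The last statement follows because $OPT<n$. ∎

## 5 Multicast

In a multicast, only a specified group has to receive the message from $p_1$, and the other processors may be used as relays. Here $n$ and $k$ refer to the whole cluster, and $OPT$ is the optimal multicast time. We assume that the group has at least two processors other than $p_1$, since otherwise the problem is trivial.

**Theorem 4.** *Theorems 2 and 3 also hold for multicasting.*

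*Proof.* As observed in [9], an optimal solution with $j$ relays may be assumed to use the $j$ fastest processors outside the group, other than $p_1$. For each $j$, apply Theorem 2 to these processors together with $p_1$ and the group, and return the best tree. For the right $j$, the optimal broadcast time of this subcluster is $OPT$. The lower bound holds because broadcasting is a special case of multicasting. ∎
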